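# The Price of Non-preemption in Stochastic Co-flow Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-flow finishes when its last flow does, so one long transfer that cannot be interrupted may delay many tasks. This paper determines the worst-case cost of this effect on the expected weighted completion time. We consider $m$ servers and independent flow sizes with squared coefficient of variation at most $\Delta$. We construct instances on which every non-preemptive policy loses a factor of order
$$\Gamma=1+\Delta+\big(m\Delta(1+\Delta)\big)^{1/3}$$
against a scheduler that may preempt, against one that knows the sizes in advance, and against a strengthened time-indexed relaxation. A non-preemptive policy matches this bound up to an absolute constant for all $m$ and $\Delta$, also with release times known in advance. It runs in polynomial time for explicitly listed finite distributions. For fixed $\Delta>0$, it improves the $O(m^{3/2}\log m)$ approximation guarantee of Mao, Aggarwal, and Chiang to $O(m^{1/3})$, and the exponent cannot be lowered against any of these benchmarks.

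## I. Introduction

In the shuffle phase of a data-parallel computation, many transfers must end before the next stage can begin. Such a group of transfers is called a co-flow [2]. Transfer sizes are often uncertain, and interrupting a transfer may be expensive or impossible.

Mao, Aggarwal, and Chiang [1] studied co-flows under both conditions. By rounding a time-indexed linear program (LP), they state a ratio of
$$(2\log m+1)(1+\sqrt m\Delta)(1+m\Delta)(3+\Delta)/2$$
for zero release times, and a ratio of the same order for general release times. Since deterministic preemptive co-flow scheduling has constant-factor approximations, it is natural to ask how much of the dependence on $m$ is unavoidable.

This paper shows that the loss from non-preemption has order exactly $m^{1/3}$ for fixed $\Delta>0$. To see the exponent, let $L\approx m^{1/6}$. Among $m$ small flows, one may run $L^3$ times longer than expected. A policy with ratio well below $L^2$ cannot postpone such flows by a factor $L^2$. One of them therefore blocks a source and stretches an all-to-all shuffle by a factor $L$. The blocked source leaves unfinished work at most sinks, where a second family of flows stretches the shuffle by another factor $L$. The total loss is $L^2$.

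The main contributions are as follows.

1. We prove a lower bound of $\Omega(\Gamma)$ for all non-preemptive policies, including adaptive and randomized ones. It holds with zero release times, against each of the benchmarks in the abstract.
2. We give a non-preemptive policy within $O(\Gamma)$ of a scheduler that both preempts and knows all sizes. It is therefore an $O(\Gamma)$-approximation for the problem of [1].
3. We show that adding one constraint per co-flow to the LP of [1] makes its gap $\Theta(\Gamma)$.

The lower bound is unconditional, but it is relative to these benchmarks. It is not a hardness result for approximating the best non-preemptive policy.

Section II reviews related work, and Section III states the model and the main theorem. Section IV proves the lower bound. Section V describes the algorithm, and Section VI analyzes it. Section VII treats release times, and Section VIII concludes.

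## II. Related Work

The relevant work falls into three groups.

### A. Co-flow scheduling

Qiu, Stein, and Zhong [3] gave the first constant-factor approximation for deterministic preemptive co-flows; see [4], [5] for recent ratios. Preemptive scheduling with unknown sizes is studied in [6], [7], and priority-based rate allocation with random sizes in [8]. These algorithms rely on interrupting or slowing running flows. For the stochastic non-preemptive problem, we know of no published guarantee better than that of [1].

### B. Non-preemptive transfers

Gandhi, Halldórsson, Kortsarz, and Shachnai [9] obtain a constant factor for deterministic data migration. They make each transfer wait for an LP-dependent amount of time and then schedule greedily. Our algorithm uses this idea. The new parts are the choice of waiting times from the size distributions and the analysis of repeated blocking at the two ends of a flow.

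### C. Stochastic scheduling on parallel machines

LP-based guarantees in terms of $\Delta$ originate with Möhring, Schulz, and Uetz [10]. The relaxation in [1] adapts that of Skutella, Sviridenko, and Uetz [11]. A gap linear in $\Delta$ already occurs on one machine [11], and we do not claim that term as new. We also use geometric time grids, as in [12], and the separation of a random size into a truncated and an exceptional part, as in [13].

## III. Problem Formulation

There are $m$ sources and $m$ sinks, together called *ports*. Co-flow $k$ has weight $w_k>0$ and a set $\mathcal T_k$ of flows, with at most one flow for each source-sink pair. We write $f\ni v$ when flow $f$ uses port $v$.

The sizes $S_f$ are independent nonnegative integer random variables with known distributions. Their means $\mu_f$ are positive, and $\operatorname{Var}S_f\le\Delta\mu_f^2$. We put $\delta=1+\Delta$, and write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

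Time is slotted. A flow needs both of its ports for $S_f$ slots, and each port serves at most one flow per slot. Release times are zero until Section VII. If flow $f$ finishes at time $C_f$, the cost is
$$\sum_k w_k\,\mathbb E[C_k],\qquad C_k=\max_{f\in\mathcal T_k}C_f .$$
This is the quantity bounded in the proofs of [1]. The formulation section of [1] also mentions $\max_f\mathbb E[C_f]$, a different objective that we do not study.

**Definition 1.** A *policy* learns about a size only by running the flow. It may adapt, randomize, and leave ports idle. We define four optimal costs.

- $\mathrm{OPT}$ is the optimum over non-preemptive policies.
- $\mathrm{PRE}$ is the optimum over preemptive policies.
- $\mathrm{OFF}$ is the expected non-preemptive optimum when all sizes are revealed in advance.
- $\mathrm{POFF}$ is the expected preemptive optimum when all sizes are revealed in advance.

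The smallest of the four is $\mathrm{POFF}$.

The relaxation of [1] minimizes $\sum_kw_kc_k$ over $y\ge0$ subject to
$$\sum_t y_{f,t}=1,\qquad c_k\ge\sum_t y_{f,t}(t+\mu_f)\qquad(f\in\mathcal T_k),$$
$$\sum_{f\ni v}\sum_{t\le s}y_{f,t}\Pr(S_f>s-t)\le1\qquad\text{for all }v,s.\tag{1}$$
The tail probability is printed in [1] with "$\ge$". We use the strict form, which is the probability that the flow occupies slot $s$.

This LP ignores the maximum inside the expectation. For $\Delta\le m$, take one co-flow with $m$ disjoint flows of size $1+\lfloor\sqrt{m\Delta}\rfloor\cdot\mathrm{Bernoulli}(1/m)$. The LP value is at most $2$, while every schedule costs at least $\sqrt{m\Delta}/2$. We remove this weakness by adding the valid constraints
$$c_k\ge\mathbb E\Big[\max_{f\in\mathcal T_k}S_f\Big],\tag{2}$$
and denote the resulting value by $\mathrm{LP}^+$.

**Theorem 1.** *Let $m\ge1$, $\Delta\ge0$, and $\Gamma=1+\Delta+(m\Delta(1+\Delta))^{1/3}$. For each benchmark $\mathrm B\in\{\mathrm{PRE},\mathrm{OFF},\mathrm{POFF},\mathrm{LP}^+\}$, the supremum of $\mathrm{OPT}/\mathrm B$ over instances of the above model is $\Theta(\Gamma)$.*

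Theorem 1 follows from Theorems 2 and 3 below. All constants hidden in asymptotic notation are absolute.

## IV. Lower Bound for Non-preemptive Policies

**Theorem 2.** *For every $m\ge1$ and $\Delta\ge0$, there is an instance on which all four benchmarks are at most $44$ and $\mathrm{OPT}=\Omega(\Gamma)$.*

We describe the instance and prove two lemmas before proving the theorem. Set
$$\nu=\lfloor1+\Delta/2\rfloor,\quad n=\lceil\nu/8\rceil,\quad h=\lfloor m/2\rfloor,\quad L=\big\lfloor(hn\Delta/2)^{1/6}\big\rfloor .$$
Then $n\ge\Delta/16$ and $n\ge\delta/24$. Assume for now that $h\ge8$ and $L\ge1$.

Let $X=\nu I+L^3J$, where $I$ and $J$ are independent Bernoulli variables with means $1/\nu$ and $1/(hn)$. Since $L^3/(hn)\le\sqrt{\Delta/(2hn)}\le1$, we have
$$1\le\mathbb EX\le2,\qquad \operatorname{Var}X\le\nu-1+\frac{L^6}{hn}\le\Delta,\qquad n\Pr(X>0)\le2.\tag{3}$$

Choose $h$ *main* sources and $h$ *main* sinks. Give each main port its own partner among the remaining ports on the opposite side. Put $U=hn$ and $T=UL^2$. There are two kinds of co-flows.

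- The *shuffle* has weight $1/T$. It has a flow of deterministic size $T/h$ from every main source to every main sink.
- Each main port has $n$ *side flows* on the link to its partner. Their scale is $M=U$ at a main source and $M=UL$ at a main sink. Each side flow $f$ is a separate co-flow of weight $1/(hnM)$ and size $1+MX_f$, where the $X_f$ are independent copies of $X$.

By (3), the variance condition holds. We call a side flow *long* if its variable $J$ equals $1$.

**Lemma 1.** *Every non-preemptive policy costs at least $L^2/100$ on this instance.*

*Proof.* Call a side flow at a main sink *exposed* if, when it starts, some shuffle flow at that sink has not yet started.

Draw each variable $J$ only when its flow starts, ordering simultaneous starts in a fixed way. Use one i.i.d. sequence for side flows at main sources, a second for exposed flows, and a third for the remaining side flows. The sequence to be used is determined before the value is drawn, so this gives the correct distribution of the schedule.

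The first $\lceil hn/4\rceil$ entries of a sequence contain a $1$ with probability at least $1-e^{-1/4}>1/5$. With probability at least $1/25$, this happens in both of the first two sequences. We show that the realized cost is then at least $L^2/4$.

If fewer than $hn/4$ side flows at main sources start before $T/2$, the others contribute at least
$$\frac{3hn}{4}\cdot\frac{T/2}{hnU}=\frac{3L^2}{8}.$$
Otherwise, a long flow starts before $T/2$ at some main source $u$, and it holds $u$ until after time $UL^3=LT$. Fewer than $h/2$ shuffle flows fit on $u$ before it. Hence at least $h/2$ main sinks have a shuffle flow that does not start before $LT$. These sinks have at least $hn/2$ side flows.

If fewer than $hn/4$ of those side flows start before $LT$, the others contribute at least
$$\frac{hn}{4}\cdot\frac{LT}{hnUL}=\frac{L^2}{4}.$$
Otherwise, at least $\lceil hn/4\rceil$ flows are exposed, so some exposed flow is long. A shuffle flow must wait for it to finish. The shuffle then ends after time $UL^4=L^2T$ and contributes at least $L^2$. ∎

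**Lemma 2.** *All four benchmarks are at most $44$ on this instance.*

*Proof.* The shuffle alone can be run in time $T$, as $h$ consecutive perfect matchings.

Consider the side flows of one main port alone. Both shortest-first and round robin finish $f$ by time
$$b_f=n+\mathbf 1_{\{X_f>0\}}\,M\sum_gX_g,$$
where $g$ ranges over the side flows of that port. By (3) and $n\le M$, we have $\mathbb Eb_f\le n+2M+4M\le7M$.

For $\mathrm{PRE}$, alternate between slots for the shuffle and slots for round robin on the side flows. The cost is at most $2+2\cdot14=30$. This also bounds $\mathrm{POFF}$.

For $\mathrm{OFF}$, take the shortest-first schedule at each main port. Keep the side flows that finish by $T$, run the shuffle in $[T,2T]$, and delay the other side flows by $2T$. Each side flow finishes by $3b_f$, so the cost is at most $2+2\cdot21=44$.

For $\mathrm{LP}^+$, spread the start of each shuffle flow uniformly over the first $2T$ slots. This contributes at most $1/2$ to each constraint (1). Spread the start of each side flow uniformly over the first $8M$ slots. The side flows at a port contribute at most
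$$\frac{n}{8M}\,\mathbb E\min\{1+MX,8M\}\le\frac n{8M}+n\min\Big\{\frac18,\frac1\nu\Big\}+\frac1h\le\frac18+\frac14+\frac18 .$$
Thus (1) holds. Taking $c_k=3T$ for the shuffle and $c_k=11M$ for the side flows satisfies the other constraints, including (2). The value is $25$. ∎

*Proof of Theorem 2.* If $h\ge8$ and $L\ge1$, Lemmas 1 and 2 give an instance with $\mathrm{OPT}=\Omega((m\Delta\delta)^{1/3})$. If $h<8$ or $L=0$, then $(m\Delta\delta)^{1/3}=O(\delta)$. It therefore remains to give an instance with $\mathrm{OPT}=\Omega(\delta)$.

Put $n$ side flows on one link, with $X=\nu I$, $M=n$, and weights $1/(nM)$. The calculations of Lemma 2 bound all benchmarks by $11$. Under a non-preemptive policy, the event that $g$ starts before $f$ is independent of $S_g$. Summing over pairs gives $\sum_f\mathbb EC_f\ge\big(n+\binom n2\big)M$. Hence $\mathrm{OPT}\ge n/2\ge\delta/48$. The worse of the two instances proves the theorem. ∎

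**Remark 1.** In these LP solutions, each $c_k$ exceeds the optimal expected time for scheduling co-flow $k$ alone. Replacing (2) by that stronger bound therefore leaves the gap at $\Omega(\Gamma)$.

## V. Proposed Algorithm

The algorithm computes target times, postpones each flow according to the risk it creates, and then schedules greedily.

We first raise $\Delta$ to at least $1/m$, and then add unused ports so that $m\ge\delta$. This changes $\Gamma$ by at most a constant factor. Define
$$\rho=(m\Delta\delta)^{1/3},\qquad R=\sqrt\rho,\qquad \epsilon=\frac\rho m=\frac{\Delta\delta}{\rho^2},\qquad \eta=\min\Big\{\frac Rm,\frac1\rho\Big\}.$$
Then $\rho=\Theta(\Gamma)$, $\max\{1,\Delta\}\le\rho\le m$, and $\delta\le2\rho$. Moreover,
$$1/m\le\eta\le\epsilon\le1,\qquad \eta\sqrt m\le\sqrt\epsilon,\qquad \eta\epsilon m\le1.\tag{4}$$

We use two parameter pairs, $(a_1,\sigma_1)=(1,1/m)$ and $(a_2,\sigma_2)=(R,1)$. Both satisfy
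$$\frac{\Delta\sigma}{a^4}\le\epsilon,\qquad\frac{\Delta\sigma}{m\eta a^3}\le\epsilon.\tag{5}$$
For the first pair, this follows from $\Delta\le\rho$ and $m\eta\ge1$. For the second, it follows from $\delta\ge1$ and $R^5\eta=\min\{\Delta\delta,\rho^{3/2}\}\ge\Delta$.

**Definition 2.** Consider positive numbers $T_k$, and numbers $T_f\ge T_k$ for $f\in\mathcal T_k$. Call $f$ *regular* if $T_f=T_k$, and *detached* otherwise. Put $e_f=\mathbb E(S_f-T_k)^+$. These numbers form a *plan* if, for all ports $v$, times $t\ge0$, and co-flows $k$,
$$\sum_{f\ni v:\ T_f\le t}\mu_f\le t,\tag{P1}$$
$$\sum_{f\in\mathcal T_k}e_f\le T_k,\tag{P2}$$
$$\sum_{f\in\mathcal T_k\text{ detached}}\big(\mu_f+T_f/\delta\big)\le T_k.\tag{P3}$$
The *value* of the plan is $\sum_kw_kT_k$.

Detached flows account for sizes whose mean comes mostly from rare outcomes. A scheduler that knows the sizes can postpone those outcomes cheaply.

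**Algorithm 1: Risk-Delayed Greedy Scheduling (RDGS)**

1. Compute a plan using Lemma 4.
2. For each regular $f\in\mathcal T_k$, set
$$s_f=\frac{\mu_f+me_f}{T_k},\qquad\kappa_{f,i}=\max\{1,s_f/\sigma_i\}^{2/5}\quad(i=1,2).$$
If $\kappa_{f,i}\le R$ for some $i$, take the least such $i$, put $f$ in class $i$, and set $D_f=a_i\kappa_{f,i}T_k$. Otherwise, put $f$ in class 3 and set $D_f=\rho T_k$.
3. Put each detached flow in class 3, with $D_f=2\rho(\mu_f+T_f/\delta)$.
4. Let $d_f$ be the power of two in $[2D_f,4D_f)$, and let $\lambda=2^{13}$. Activate $f$ at time $\lambda d_f/2$.
5. Whenever an activated, unstarted flow has both ports free, start it. Break ties in a fixed order.

Every flow satisfies $D_f\ge T_f$.

We analyze Step 5 in continuous time. To obtain a slotted policy, replace each start time $s$ by $\lceil s\rceil$, keeping the order of the starts. This is feasible because sizes are integers. Every completion that affects a decision at time $s$ has been observed by time $\lceil s\rceil$, so no future information is used.

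The rounding adds at most one slot to each $C_k$. Integrality gives $\mu_f\le\mathbb ES_f^2\le\delta\mu_f^2$, and (P1) and (P3) give $\mu_f\le T_k$. Hence the loss is at most $1\le\delta T_k\le2\rho T_k$.

## VI. Approximation Guarantee for RDGS

**Theorem 3.** *For any plan, Steps 2–5 give $\mathbb E[C_k]=O(\rho T_k)$ for every $k$. The cost of RDGS is $O(\Gamma)\cdot\min\{\mathrm{POFF},\mathrm{LP}^+\}$. It runs in polynomial time when the data are rational and the distributions are given as finite lists.*

We first show that a good plan exists and can be found. We then bound the completion times.

### A. Obtaining a plan

**Lemma 3.** *Let the numbers $c_k$ be either the expected co-flow completion times of a preemptive scheduler that knows all sizes, or part of a feasible solution of $\mathrm{LP}^+$. There is a plan with $T_k\le68c_k$ for all $k$.*

*Proof.* Fix $k$ and write $c=c_k$. In both cases $c\ge\mathbb E\max_{f\in\mathcal T_k}S_f$. Thus all sizes in $\mathcal T_k$ are at most $2c$ with probability at least $1/2$. Consider the disjoint events that $f$ is the only flow of $\mathcal T_k$ exceeding $2c$. By independence,
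$$\sum_{f\in\mathcal T_k}\mathbb E[S_f;S_f>2c]\le2\,\mathbb E\max_{f\in\mathcal T_k}S_f\le2c.\tag{6}$$
So (P2) holds whenever $T_k\ge2c$.

*The scheduler case.* For $f\in\mathcal T_k$, let $\tau_f$ be the least $t$ with $\mathbb E[S_f;C_k\le t]\ge\mu_f/2$. A port completes at most $t$ units by time $t$. Taking expectations gives $\sum_{f\ni v:\tau_f\le t}\mu_f\le2t$. Therefore $T_k=56c$ and $T_f=\max\{T_k,2\tau_f\}$ satisfy (P1).

For $t\ge4c$, put $\mathcal J_t=\{f\in\mathcal T_k:\tau_f>t\}$ and $p_t=\Pr(C_k>t)\le1/4$. Each $f\in\mathcal J_t$ has $\operatorname{Cov}(S_f/\mu_f,\mathbf 1_{\{C_k>t\}})\ge1/4$. Summing over $\mathcal J_t$, and using Cauchy–Schwarz and independence, gives
$$|\mathcal J_t|/4\le\sqrt{|\mathcal J_t|\,\Delta\, p_t}.$$
Hence $|\mathcal J_t|\le16\Delta p_t$. With $\mathcal J=\mathcal J_{4c}$,
$$\sum_{f\in\mathcal J}\tau_f=4c|\mathcal J|+\int_{4c}^\infty|\mathcal J_t|\,dt\le16\Delta\,\mathbb E[C_k;C_k>4c]\le16\Delta c .$$

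Next let $\bar\mu=\sum_{f\in\mathcal J}\mu_f$ and $Z=\sum_{f\in\mathcal J}\min\{S_f,2c\}$. We have $\mathbb EZ\le\bar\mu$ and $\operatorname{Var}Z\le2c\bar\mu$. By (6) and Cauchy–Schwarz,
$$\bar\mu/2\le2c+\mathbb E[Z;C_k>4c]\le2c+\bar\mu/4+\sqrt{c\bar\mu/2}.$$
This forces $\bar\mu\le24c$. Every detached flow lies in $\mathcal J$, so the left side of (P3) is at most $24c+32c=T_k$.

*The LP case.* Let $\ell_f$ be the least integer with $\mathbb E[S_f;S_f\le\ell_f]\ge\mu_f/2$, and put $\tau_f=\lfloor2c\rfloor+\ell_f$. At least half of the mass of $y_{f,\cdot}$ lies on times at most $2c$. The total contribution of $f$ to (1) over the first $\tau_f$ slots is therefore at least
$$\tfrac12\,\mathbb E\min\{S_f,\ell_f\}\ge\mu_f/4 .$$
It follows that $\sum_{f\ni v:\tau_f\le t}\mu_f\le4t$. Therefore $T_k=68c$ and $T_f=\max\{T_k,4\tau_f\}$ satisfy (P1).

A detached flow has $\ell_f>2c$ and $T_f\le8\ell_f$. Minimality of $\ell_f$ gives $\mathbb E[S_f;S_f\ge\ell_f]\ge\mu_f/2$. Cauchy–Schwarz then gives $\Pr(S_f\ge\ell_f)\ge1/(4\delta)$. Consequently,
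$$\mu_f+T_f/\delta\le(2+32)\,\mathbb E[S_f;S_f>2c],$$
and (P3) follows from (6). ∎

**Lemma 4.** *A plan whose value is at most $64$ times that of any other plan can be obtained from a linear program. For rational data and finite distributions, this takes polynomial time.*

*Proof.* Let $\beta_k$ be the least $T_k$ satisfying (P2). For finite distributions, it solves a piecewise linear equation. Let $t$ range over the powers of two in
$$\Big[\tfrac12\min_k\beta_k,\ 2\Big(\max_k\beta_k+\sum_f\mu_f\Big)\Big].$$
Use nonnegative variables $x_{k,t}$, $z_{f,t}$, and $z_f$. Minimize $\sum_kw_k\Phi_k$, where
$$\Phi_k=\sum_t t\,x_{k,t}+\sum_{f\in\mathcal T_k}\Big(\mu_fz_f+\frac1\delta\sum_t t\,z_{f,t}\Big).$$
The constraints are $z_{f,t}\le z_f$, $x_{k,t}=1$ for $t<\beta_k$, and
$$\sum_k\ \sum_{f\in\mathcal T_k,\ f\ni v}\mu_f\,(1-x_{k,t}-z_{f,t})^+\le t\qquad\text{for all }v,t.$$
The positive parts are linearized with auxiliary variables.

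Given any plan, let $x_{k,t}$ indicate $t<T_k$, let $z_{f,t}$ indicate $T_k\le t<T_f$, and let $z_f$ indicate that $f$ is detached. This is feasible, and (P3) gives $\Phi_k\le4T_k$.

Conversely, take an optimal solution. Let $\alpha_k$ be the largest $t$ with $x_{k,t}\ge1/4$. Let $\alpha_f$ be the largest $t$ with $z_{f,t}\ge1/4$, or $0$ if there is none. Set $T_k=16\Phi_k$ and $T_f=\max\{T_k,4\alpha_f\}$.

Since $T_k\ge4\alpha_k\ge\beta_k$, (P2) holds. A detached flow has $z_f\ge1/4$ and $T_f\le16\sum_t t z_{f,t}$, which gives (P3).

For (P1), we may assume that $t<\sum_f\mu_f$ and that some flow has $T_f\le t$. The power of two $t'\in(t/4,t/2]$ then belongs to the grid. Every $f\in\mathcal T_k$ with $T_f\le t$ has $\alpha_k,\alpha_f<t'$, so $1-x_{k,t'}-z_{f,t'}\ge1/2$. At any port, these flows have total mean at most $2t'\le t$. ∎

### B. Approximation result

We need four more lemmas. The first shows that few flows of a co-flow are postponed far.

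**Lemma 5.** *Let $N_k(t)=|\{f\in\mathcal T_k:D_f>t\}|$. Then*
$$\max_{f\in\mathcal T_k}D_f\le2\rho T_k,\qquad\sum_v\ \max_{f\in\mathcal T_k,\,f\ni v}D_f^2\le14\rho mT_k^2,\qquad\int_0^\infty\!\sqrt{N_k(t)}\,dt\le15mT_k,$$
*where an empty maximum is zero.*

*Proof.* By (P3), the $D_f$ of the detached flows sum to at most $2\rho T_k$. These flows thus satisfy the first bound. They contribute at most $8\rho^2T_k^2\le8\rho mT_k^2$ to the second, and at most $2\rho T_k\le2mT_k$ to the third.

For the regular flows, (P1) at each source and (P2) give $\sum_fs_f\le2m$. Each regular flow satisfies $D_f/T_k\le\min\{\rho,R\kappa_{f,2}\}$. This gives the first bound, and also $D_f^2\le\rho(1+s_f)T_k^2$. The regular flows therefore contribute at most $\rho(2m+4m)T_k^2$ to the second bound.

For the third bound, we count the regular flows with $D_f>yT_k$.

- If $y<1$, there are at most $m^2$.
- If $1\le y<R$, each has $\kappa_{f,1}>y$, so there are at most $2m^2y^{-5/2}$.
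- If $y\ge R$, each has $\kappa_{f,2}>y/R$, so there are at most $2m(y/R)^{-5/2}$.

The square roots integrate to at most $m+4\sqrt2\,m+4R\sqrt{2m}\le13m$. ∎

For the analysis only, we split each size as $S_f=A_f+H_f$. Call a flow of class $i\in\{1,2\}$ *truncated* if
$$e_f\le\eta\,a_i\,\mu_f\,\kappa_{f,i}^{3/4}.$$
Set $A_f=\min\{S_f,T_f\}$ for truncated flows and $A_f=S_f$ for all others.

Let $A_v(t)$ and $H_v(t)$ be the sums of $A_f$ and $H_f$ over the flows $f\ni v$ with $D_f\le t$. Put $\hat A_v(t)=A_v(t)\mathbf 1_{\{A_v(t)>3t\}}$. The next lemma bounds the overload of a port, through a first moment for one part and a second moment for the other.

**Lemma 6.** *For every port $v$ and every $t>0$,*
$$\mathbb EH_v(t)\le8\eta t,\qquad\mathbb E\hat A_v(t)^2\le2^{11}\epsilon t^2 .$$

*Proof.* All sums are over flows $f\ni v$ with $D_f\le t$. Since $D_f\ge T_f$, (P1) gives $\mathbb EA_v(t)\le t$.

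Flows of class 3 have $\mu_f\le t/\rho$ and $T_f\le\delta t/\rho$. By (P1), their total variance is at most $\Delta(t/\rho)(\delta t/\rho)=\epsilon t^2$.

Now fix a class $i\in\{1,2\}$, drop the index $i$, and put $b=t/a$. Its flows satisfy
$$\kappa_fT_f\le b,\qquad\mu_f+me_f\le\sigma\kappa_f^{5/2}T_f .$$
By (P1), those with $\kappa_f^{3/4}>y$ have total mean at most $b\min\{1,y^{-4/3}\}$. Integrating over $y$ gives
$$\sum\mu_f\le b,\qquad\sum\mu_f\kappa_f^{3/4}\le4b.\tag{7}$$
The truncated flows of this class thus have $\sum e_f\le4\eta ab=4\eta t$. Adding the two classes proves the first claim.

An untruncated flow of this class has
$$\mu_f<\frac{e_f}{\eta a\kappa_f^{3/4}}\le\frac{\sigma b\,\kappa_f^{3/4}}{m\eta a}.$$
By (7) and (5), the total variance of these flows is at most $4\Delta\sigma b^2/(m\eta a)\le4\epsilon t^2$.

Truncation does not increase variance, so a truncated flow has $\operatorname{Var}A_f\le\Delta\mu_f^2\le\Delta\sigma\kappa_f^{5/2}T_f\mu_f$. It also has $\operatorname{Var}A_f\le T_f\mu_f$. The geometric mean of these bounds gives
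$$\operatorname{Var}A_f\le\sqrt{\Delta\sigma}\;b\,\mu_f\kappa_f^{3/4}.$$
Furthermore,
$$\mathbb E(A_f-\mathbb EA_f)^4\le T_f^2\operatorname{Var}A_f\le\Delta\sigma b^3\mu_f .$$
By (7) and (5), these variances sum to at most $4\sqrt\epsilon\,t^2$, and these fourth moments sum to at most $\epsilon t^4$.

Write $A_v(t)-\mathbb EA_v(t)=G+B$, where $G$ collects the centered untruncated terms and $B$ the centered truncated terms. By independence,
$$\mathbb EG^2\le9\epsilon t^2,\qquad\mathbb EB^4\le3(8\sqrt\epsilon\,t^2)^2+2\epsilon t^4=194\epsilon t^4 .$$
If $A_v(t)>3t$, then $\max\{G,B\}>t$ and $A_v(t)\le3\max\{G,B\}$. Thus $\hat A_v(t)^2\le9(G^2+B^4/t^2)$, which has expectation at most $1827\epsilon t^2$. ∎

We now follow a flow through successive blockings. Let $W_f(t)$ be the total size of the flows $g$ with $D_g\le t$ that share a port with $f$, counting $f$ itself as such a flow. Set $t_{f,-1}=0$, $t_{f,0}=d_f$, and, for $j\ge0$,
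$$t_{f,j+1}=\begin{cases}4W_f(t_{f,j})/\lambda&\text{if }t_{f,j}>0\text{ and }W_f(t_{f,j})\ge\lambda t_{f,j}/2,\\0&\text{otherwise.}\end{cases}$$

If $t_{f,j+1}>0$, consider the increments of $A_v$ and $H_v$ over $(t_{f,j-1},t_{f,j}]$ at the two ports $v$ of $f$. Step $j+1$ has *type A* or *type H* according to the largest of these four increments, with ties broken in a fixed way. Let $\mathcal F_j$ record the sizes inspected in computing $t_{f,0},\dots,t_{f,j}$.

**Lemma 7.** *Write $t_j=t_{f,j}$. Then $C_f\le\lambda\max_jt_j$. If $t_{j+1}>0$, the largest of the four increments is at least $256\,t_{j+1}>3t_j$. Moreover,*
$$\mathbb E[t_{j+1}^2;\text{type A}\mid\mathcal F_j]\le\frac{\epsilon\,t_j^2}{16},\qquad\mathbb E[t_{j+1};\text{type H}\mid\mathcal F_j]\le\frac{\eta\,t_j}{16},\qquad\mathbb E[t_{j+1}\mid\mathcal F_j]\le\frac{\epsilon\,t_j}8.\tag{8}$$

*Proof.* Suppose that $t\ge d_f$ and $C_f>\lambda t$. Then $f$ is activated and unfinished throughout $[\lambda t/2,\lambda t)$. By Step 5, at every moment of this interval some flow $g$ is using a port of $f$. This flow has been activated, so $D_g\le t$. Hence $W_f(t)\ge\lambda t/2$.

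The positive terms of the sequence at least double, and $W_f$ is bounded, so there is a last positive term $t_j$. It satisfies $W_f(t_j)<\lambda t_j/2$, and therefore $C_f\le\lambda t_j$.

If $t_{j+1}>0$, then $W_f(t_{j-1})\le\lambda t_j/4\le W_f(t_j)/2$. The four increments thus sum to at least $W_f(t_j)/2=\lambda t_{j+1}/8$. The largest is at least $\lambda t_{j+1}/32=256\,t_{j+1}$.

The sizes recorded in $\mathcal F_j$ belong to flows with $D_g\le t_{j-1}$. Given $\mathcal F_j$, each increment is a sum over a known set of uninspected flows. It is stochastically dominated by an independent copy of $A_v(t_j)$ or $H_v(t_j)$. Applying Lemma 6 at both ports gives the first two bounds in (8). The third follows from these, because $\eta\le\epsilon$ and a positive $t_{j+1}$ is at least $t_j$. ∎

The next lemma bounds all blockings after the first. The second step needs separate care, because one overload at a port can delay many flows at once.

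**Lemma 8.** *Let $F\subseteq\mathcal T_k$ be a set of flows with a common value $d_f=d$. Then*
$$\mathbb E\max_{f\in F,\ j\ge2}t_{f,j}=O\big(\epsilon d\sqrt{|F|}\big).$$

*Proof.* We cover the positive terms by three cases.

*Case 1: $j\ge3$ and all $j$ steps have type A.* By (8), the second moment of $t_{f,j}$ on this event is at most $(\epsilon/16)^jd^2$. Bound the maximum by the square root of the sum of squares over $f$ and $j$. Jensen's inequality gives $O(\epsilon d\sqrt{|F|})$.

*Case 2: $j\ge3$ and some step has type H.* Sum over the position of that step. By (8), the expectation of $t_{f,j}$ on this event is at most $j(\eta/16)(\epsilon/8)^{j-1}d$. Summing over $f$ and $j$ gives $O(\eta\epsilon^2d|F|)$. This is $O(\epsilon d\sqrt{|F|})$, because $\sqrt{|F|}\le m$ and $\eta\epsilon m\le1$.

*Case 3: $j=2$.* Condition on the sizes of all flows with $D_g\le d$. This determines
$$Q=\Big(\sum_{f\in F}t_{f,1}^2\Big)^{1/2},\qquad\theta_v=\max_{f\in F,\ f\ni v}t_{f,1}.$$
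The increments of the second step involve only flows with $D_g>d$, so (8) still applies. The maximum over second steps of type A thus has conditional expectation at most $\sqrt\epsilon\,Q$.

Every second step of type H is bounded by the single random variable
$$\sum_v\ \sum_{g\ni v:\ d<D_g\le\theta_v}H_g .$$
There are $2m$ ports, and $\sum_v\theta_v^2\le2Q^2$. By Lemma 6 and (4), this variable has conditional expectation at most
$$8\eta\sum_v\theta_v\le16\eta\sqrt m\,Q\le16\sqrt\epsilon\,Q .$$

It remains to bound $\mathbb EQ$. Let $q_v$ be the number of flows of $F$ at $v$, so that $\sum_vq_v=2|F|$. Lemma 7 gives $Q^2\le\sum_vq_v\big(\hat A_v(d)^2+H_v(d)^2\big)$. Therefore
$$\mathbb EQ\le\Big(\sum_vq_v\,\mathbb E\hat A_v(d)^2\Big)^{1/2}+\sum_v\sqrt{q_v}\;\mathbb EH_v(d)=O\big(d\sqrt{\epsilon|F|}+\eta d\sqrt{m|F|}\big).$$
By (4), this is $O(d\sqrt{\epsilon|F|})$. Multiplying by $17\sqrt\epsilon$ completes the proof. ∎

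*Proof of Theorem 3.* Fix $k$. By Lemma 7, it suffices to show that $\mathbb E\max_{f\in\mathcal T_k,\,j\ge0}t_{f,j}=O(\rho T_k)$.

For $j=0$, Lemma 5 gives $d_f\le8\rho T_k$.

For $j=1$, let $d_v$ be the largest $d_f$ among the flows of $\mathcal T_k$ at $v$, considering only ports used by $\mathcal T_k$. By Lemma 7 and the monotonicity of $A_v$ and $H_v$,
$$\max_{f\in\mathcal T_k}t_{f,1}\le\max_v\big(3d_v+\hat A_v(d_v)+H_v(d_v)\big).$$
By Lemma 6, the expectation is at most
$$24\rho T_k+\Big(2^{11}\epsilon\sum_vd_v^2\Big)^{1/2}+8\eta\sum_vd_v .$$
By (4), the last two terms are $O\big((\epsilon\sum_vd_v^2)^{1/2}\big)$. Lemma 5 bounds this by $O(\sqrt{\epsilon\rho m}\,T_k)=O(\rho T_k)$.

For $j\ge2$, partition $\mathcal T_k$ into the sets $F_d=\{f:d_f=d\}$, where $d$ is a power of two. Flows in $F_d$ have $D_f>d/4$, so
$$d\sqrt{|F_d|}\le8\int_{d/8}^{d/4}\sqrt{N_k(t)}\,dt .$$
Summing Lemma 8 over $d$ and applying Lemma 5 gives $O(\epsilon mT_k)=O(\rho T_k)$.

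This proves the first claim, and Lemmas 3 and 4 give the second. For the running time, Step 1 is covered by Lemma 4. Steps 2–4 require only comparisons between fixed powers of rational numbers, and Step 5 acts only at activations and completions. ∎

## VII. Results for General Release Times

Suppose now that each flow has an integer release time $r_f$, known in advance, before which it can neither start nor finish. The LP gains the constraints $y_{f,t}=0$ for $t<r_f$.

**Theorem 4.** *Theorems 1 and 3 hold with release times, when (P2) is extended by the requirement $T_k\ge r_f$ for all $f\in\mathcal T_k$.*

*Proof.* The lower bound uses zero release times and is unchanged.

In both cases of Lemma 3 we have $c_k\ge r_f$, so the plans constructed there meet the new requirement. In Lemma 4, replace $\beta_k$ by the larger of $\beta_k$ and $\max_{f\in\mathcal T_k}r_f$; the proof is otherwise the same.

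RDGS activates $f$ no earlier than $\lambda D_f\ge T_k\ge r_f$, so its schedule is feasible. Lemmas 5–8 use only (P1)–(P3) and the activation times, and apply without change. ∎

## VIII. Conclusions

For independent flow sizes with squared coefficient of variation at most $\Delta$, the worst-case price of non-preemption in co-flow scheduling is
$$\Theta\Big(1+\Delta+\big(m\Delta(1+\Delta)\big)^{1/3}\Big).$$
The same expression gives the value of knowing all sizes in advance and the gap of the strengthened time-indexed relaxation. We have not optimized the constants. Whether a polynomial-time policy can have a smaller ratio against the best non-preemptive policy is not settled here. Proving such a ratio would require a lower bound on $\mathrm{OPT}$ stronger than all four benchmarks of Theorem 1.
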